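\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\VF}{\mathcal V_F}
\newcommand{\VL}{\mathcal V_L}

\title{\bf Sharp Sector Conditions for Set Input-to-State Stability of Nonlinear Multi-agent Systems with Moving Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study disturbed first-order agents that track the convex hull of moving leaders over a time-varying digraph. Shi, Hong and Johansson proved that set input-to-state stability (SISS) is equivalent to uniform joint L-connectivity, assuming a dwell time and constant bounds on the weights. We let the attraction at distance $r$ range between two increasing functions $f_*(r)$ and $f^*(r)$, and determine for which such sectors this connectivity guarantees SISS. Suppose there are at least two followers. For one leader, for scalar states, or for leaders of bounded spread, the guarantee holds exactly when $f_*$ is unbounded and $\int dr/f^*(r)$ diverges at both zero and infinity. Divergence at zero alone is the exact condition for integral SISS in these cases. For several unrestricted leaders in dimension at least two, with at least three followers and $f^*(r)/r$ monotone near zero and near infinity, the exact SISS condition at infinity becomes linear growth of both bounds. The guarantees need no dwell time. For one leader or scalar states, and sectors bounded by multiples of one doubling function, we also give a formula for the worst-case gain that is sharp up to its constants.
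\end{abstract}

\section{Introduction}

Groups of robots, vehicles or animals can move together although each member reacts only to a few neighbors. Whether they do so depends on who hears whom and on how strongly an agent responds to what it hears. The first factor has been studied extensively since works such as \cite{jlm,moreau}. This paper concerns the second.

In leader-follower coordination with several leaders, the followers should approach the polytope that the leaders span. This containment problem was treated for fixed undirected graphs in \cite{ji} and for switching digraphs in \cite{cre}. The coupling between agents is often nonlinear. Weights that fade with distance appear in flocking models \cite{cs}, and couplings that are not Lipschitz at zero are used to obtain finite-time convergence when the graph has a spanning tree at all times \cite{caoren}.

When links come and go, it is natural to ask for connectivity only over time windows. Integral conditions of this type were given for linear systems in \cite{moreau}; see \cite{pc,abr} for extensions to delays and for convergence rates. For nonlinear systems without inputs, \cite{lfm} proved agreement for locally Lipschitz vector fields, and \cite{ma} gave a criterion for exponential consensus. Recently, \cite{ccp} treated decaying excitation with a positive, bounded and continuous influence function. There the trajectories are bounded in advance, so the influence function stays between positive constants along each of them.

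Unknown leader velocities and disturbances remove such a priori bounds. Input-to-state stability and its integral variant \cite{sw,sontag} are then the appropriate notions. Shi, Hong and Johansson \cite{shj} formulated them for a moving polytope, under the names SISS and SiISS. Their main theorem \cite[Theorem 4.1]{shj} states that SISS holds if and only if the graph is uniformly jointly L-connected (UJLC). It assumes a dwell time, weights bounded below by a positive constant, and follower-to-follower weights bounded above. A leaderless counterpart was proved in \cite{sj}, with constant bounds on the window integrals of the weights. These results do not cover weights that vanish or blow up with distance, and their proofs lose a factor depending on the weight bounds at every agent. We know of no earlier characterization of the nonlinear couplings for which the theorem of \cite{shj} remains true.

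We replace the constant bounds by a sector $f_*(r)\le a_{ij}r\le f^*(r)$, where $r$ is the distance between the two agents and $f_*,f^*$ are of class $\mathcal K$. The results are the following.
\begin{itemize}
\item For one leader, scalar states, or leaders of bounded spread, UJLC implies SISS throughout the sector if and only if $f_*$ is unbounded and $\int dr/f^*(r)$ diverges at zero and at infinity. Necessity uses two followers (Theorem \ref{thA}).
\item For several unrestricted leaders in dimension at least two, the conditions at infinity must be replaced by linear growth of $f_*$ and $f^*$. Here $f^*(r)/r$ is assumed monotone near zero and near infinity, and necessity uses three followers (Theorem \ref{thB}). Together with the necessity of UJLC (Theorem \ref{thN}), this contains the main theorem of \cite{shj}.
\item For one leader or scalar states, and $f_*,f^*$ proportional to one doubling function, the worst-case gain is given by an explicit formula, up to the constants in it (Theorem \ref{thG}).
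\item In the setting of the first item, UJLC implies SiISS throughout the sector if and only if the integral diverges at zero (Theorem \ref{thI}).
\end{itemize}

The main obstacle is that a weight depends on the full distance between two agents, whereas progress toward the leaders is measured in one direction. We show that the two are comparable for most directions. We then average over directions and combine one time scale for each possible size of the outermost cluster of followers. The averaged quantity is essentially the mean width of the convex hull. This functional was used for steepest descent curves in \cite{mp}, and its planar version, the perimeter, is a known Lyapunov function for gathering \cite{bmb}. We also borrow the use of sums of extreme coordinates from \cite{ht}, and the classical comparison argument of Osgood.

Section 2 sets up the model, and Section 3 derives a dissipation estimate. Sections 4 and 5 apply it to SISS and SiISS and give the counterexamples. Section 6 concludes, and two lemmas are proved in the Appendix.

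\section{Problem Formulation}

We use the standard comparison classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ \cite{sw}. In particular, a function of class $\mathcal K$ is continuous and strictly increasing on $[0,\infty)$ and vanishes at zero. The norm $|\cdot|$ is Euclidean, and $s^+=\max\{s,0\}$. We recall that, at almost every time, the maximum of finitely many locally absolutely continuous functions has the same derivative as each function attaining it.

The followers form the set $\VF=\{1,\dots,n\}$, the leaders form $\VL=\{n+1,\dots,n+k\}$, and $\mathcal V=\VF\cup\VL$. Agent $j$ has state $x_j\in\mathbb R^d$, and
\begin{equation}\label{sys}
\begin{cases}
\dot x_j=u_j(t), & j\in\VL,\\[2pt]
\dot x_i=\displaystyle\sum_{j\in\mathcal V}\chi_{ij}(t)\,a_{ij}(x,t)\,(x_j-x_i)+w_i(t), & i\in\VF .
\end{cases}
\end{equation}
The input $z=(u,w)$ is measurable and locally bounded. A leader feedback law is covered by evaluating it along the solution. The function $\chi_{ij}$ is the intensity of the arc from $j$ to $i$, with $\chi_{ii}=0$. We speak of a \emph{switching graph} if all intensities are piecewise constant with values in $\{0,1\}$, and then say that $i$ \emph{hears} $j$ when $\chi_{ij}=1$. A \emph{dwell time} is a positive lower bound on the time between switches. Two assumptions hold throughout.

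\medskip\noindent{\bf Assumption 1} (Intensities) Each $\chi_{ij}$ is nonnegative and locally integrable, and $\sup_{t\ge0}\int_t^{t+1}\chi_{ij}<\infty$ for $i,j\in\VF$.

\medskip\noindent{\bf Assumption 2} (Sector) There are functions $f_*\le f^*$ of class $\mathcal K$ such that, with $r=|x_j-x_i|$, the weights $a_{ij}\ge0$ satisfy
\[
a_{ij}(x,t)\,r\ge f_*(r)\quad(j\in\mathcal V),\qquad a_{ij}(x,t)\,r\le f^*(r)\quad(j\in\VF).
\]
The terms $a_{ij}(x,t)(x_j-x_i)$ are continuous in $x$, measurable in $t$, and bounded on bounded sets.
\medskip

Carath\'eodory solutions exist, and by Lemma \ref{basic} below they extend to $[0,\infty)$. They need not be unique, and our estimates hold for all of them. We say that the agents use the \emph{law} $f\in\mathcal K$ if $a_{ij}=f(r)/r$ for all $i,j$ and $r>0$.

For $S\subseteq\VF$, let $\chi_S=\sum_{i\in S}\sum_{j\in\mathcal V\setminus S}\chi_{ij}$ be the total intensity entering $S$.

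\begin{defn}\label{ujlc}
The network is \emph{UJLC} if there are $T,\tau>0$ such that $\int_t^{t+T}\chi_S\ge\tau$ for every $t\ge0$ and every nonempty $S\subseteq\VF$.
\end{defn}

\begin{remark}\label{dwell}
For a switching graph with dwell time $\tau_D$, this is the notion used in \cite{shj}. The definition there asks that, for some $T_0$, every follower be reachable from a leader in the union graph of each window of length $T_0$. Equivalently, an arc enters each nonempty $S\subseteq\VF$ at some time in each such window. An arc present at a time in $[t+\tau_D,t+\tau_D+T_0]$ is present for a duration of at least $\tau_D$ within $[t,t+T_0+2\tau_D]$. Hence Definition \ref{ujlc} holds with $T=T_0+2\tau_D$ and $\tau=\tau_D$. The converse is immediate.
\end{remark}

The leader polytope and the tracking error are
\[
\mathcal L(t)=\operatorname{co}\{x_j(t):j\in\VL\},\qquad V(t)=\max_{i\in\VF}\operatorname{dist}(x_i(t),\mathcal L(t)).
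\]
The \emph{spread} of a solution is $\sup_{t\ge0}\operatorname{diam}\mathcal L(t)$.

\begin{defn}
Following \cite{shj}, system \eqref{sys} is \emph{SISS} if there are $\beta\in\mathcal{KL}$ and a gain $\gamma\in\mathcal K$ such that all solutions with bounded input satisfy
\[
V(t)\le\beta(V(0),t)+\gamma(\|z\|_\infty),\qquad t\ge0.
\]
It is \emph{SiISS} if, for some such $\beta$ and $\gamma$, all solutions satisfy
\[
V(t)\le\beta(V(0),t)+\int_0^t\gamma(|z(s)|)\,ds,\qquad t\ge0 .
\]
Either property holds \emph{for bounded spread} if, for each $D\ge0$, the estimate holds for all solutions of spread at most $D$, with $\beta$ and $\gamma$ allowed to depend on $D$.
\end{defn}

Bounded spread limits the size of the leader formation but not its speed or position. It is no restriction when $k=1$. The conditions on the sector that we shall use are:
\begin{itemize}
\item[(C1)] $\int_0^1dr/f^*(r)=\infty$.
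\item[(C2)] $\int_1^\infty dr/f^*(r)=\infty$, and $f_*$ is unbounded.
\item[(C3)] $\sup_{r\ge1}f^*(r)/r<\infty$ and $\inf_{r\ge1}f_*(r)/r>0$.
\item[(R)] For some $r_0\in(0,1]$, $f^*(r)/r$ is monotone on $(0,r_0]$ and monotone on $[1/r_0,\infty)$.
\end{itemize}
Note that (C3) implies (C2). The weights of \cite{shj} correspond to linear $f_*$ and $f^*$, which satisfy all four conditions.

\section{Convergence Estimation}

Put $q=\max_j|u_j|+\max_i|w_i|$, so that $q\le\sqrt2\,|z|$. A \emph{direction} is a unit vector $e\in\mathbb R^d$. For each direction let
\[
p_e=\max_{j\in\mathcal V}\langle e,x_j\rangle,\qquad \ell_e=\max_{j\in\VL}\langle e,x_j\rangle,\qquad v_e=p_e-\ell_e\ge0 .
\]
Since $\operatorname{dist}(\xi,\mathcal L)=\max_e(\langle e,\xi\rangle-\ell_e)^+$, we have $V=\max_ev_e$.

\begin{lem}\label{basic}
Let $t\ge t_0$ and $Q(t)=\int_{t_0}^tq$. Then $v_e(t)\le v_e(t_0)+Q(t)$ for every $e$, and $V(t)\le V(t_0)+Q(t)$. Moreover, each $x_j(t)$ lies within distance $Q(t)$ of $\operatorname{co}\{x_i(t_0):i\in\mathcal V\}$.
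\end{lem}

\begin{proof}
A follower $i$ attaining $p_e$ has $\langle e,\dot x_i\rangle\le|w_i|$, so $\dot p_e\le q$ almost everywhere. This holds for all $e$ and gives the last claim. Where $v_e>0$, the maximum $p_e$ is attained by a follower and $\dot\ell_e\ge-\max_j|u_j|$, so $\dot v_e\le q$. Almost everywhere on $\{v_e=0\}$ we have $\dot v_e=0$.
\end{proof}

The progress made in direction $e$ is measured by
\[
\Delta_e(t_0,t)=v_e(t_0)-v_e(t)+\int_{t_0}^tq .
\]
It is nonnegative, additive over adjacent intervals, and continuous in $e$. Fix $e$ and $t_0$. The \emph{depth} of agent $j$ is $g_j=p_e-\langle e,x_j\rangle\ge0$. For $t\ge t_0$ we also use the corrected depth
\begin{equation}\label{h}
h_j(t)=g_j(t)+\Delta_e(t_0,t)+2Q(t)=v_e(t_0)+3Q(t)+\ell_e(t)-\langle e,x_j(t)\rangle .
\end{equation}
The correction removes the input. Indeed, the second expression gives
\begin{equation}\label{hdot}
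h_j\ge v_e(t_0)\quad(j\in\VL),\qquad
\dot h_i\ge\sum_{j\in\mathcal V}\chi_{ij}a_{ij}(h_j-h_i)\quad\text{a.e.}\quad(i\in\VF).
\end{equation}
Given $\omega,\psi\in\mathcal K$, call $e$ \emph{regular at $t_0$} if, for all $t\ge t_0$ and $i\in\VF$,
\begin{align}
a_{ij}(h_i-h_j)&\le\omega(h_i) &&\text{for all } j\in\VF,\label{up}\\
a_{ij}(h_j-h_i)&\ge\psi(h_j) &&\text{for all } j\in\mathcal V\text{ with }h_j\ge2h_i.\label{low}
\end{align}

\begin{lem}\label{reg}
(i) Let $0<\delta\le1$, and suppose that
\begin{equation}\label{generic}
|\langle e,x_i(t_0)-x_j(t_0)\rangle|\ge\delta\,|x_i(t_0)-x_j(t_0)|\qquad\text{for all }i,j\in\mathcal V .
\end{equation}
Then $e$ is regular at $t_0$ for $\omega(h)=f^*(2h/\delta)$ and $\psi(h)=\frac\delta3f_*(h/2)$.

(ii) Under (C1), (C3) and (R), every direction is regular at every time for one pair $\omega,\psi$ depending only on $f_*,f^*$. For this pair, $\psi$ is unbounded and $\int dh/\omega(h)$ diverges at zero and at infinity.
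\end{lem}

The proof is in Appendix A.1.

For the rest of this section the network is UJLC with constants $T,\tau$. By Assumption 1 there is $M>0$ such that $\sum_{i,j\in\VF}\int_t^{t+T}\chi_{ij}\le M$ for all $t$. Multiples of $T$ are called \emph{grid times}, and the intervals between consecutive ones \emph{grid windows}.

Consider a pair $\omega,\psi$ with $\int_0^1dh/\omega(h)=\infty$. Define $\Lambda(r)>r$ by $\int_r^{\Lambda(r)}dh/\omega(h)=M$. For $\rho>0$, put $c_0=4\rho$ and, for $m=1,\dots,n$,
\begin{equation}\label{rec}
\begin{gathered}
B_m=\Lambda(2nc_{m-1}),\qquad
G_m=2B_m+\psi^{-1}\Big(\frac{M\omega(B_m)+16n\rho}{\tau}\Big),\\
c_m=\Lambda(G_m).
\end{gathered}
\end{equation}
The functions $\Lambda$ and $\psi^{-1}$ are defined near zero and tend to zero there. Hence the recursion is defined for small $\rho$, and $c_n(\rho)\to0$ as $\rho\to0$. If also $\int_1^\infty dh/\omega(h)=\infty$ and $\psi$ is unbounded, then it is defined for every $\rho$ and $c_n(\cdot)\in\mathcal K_\infty$.

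Fix a $\rho$ for which the recursion is defined. Let $N_m$ be the power of two such that
\begin{equation}\label{Nm}
4\rho N_m\le c_{m-1}<8\rho N_m .
\end{equation}
Then $N_1=1$. Since $c_m\ge4c_{m-1}$, the integer $N_m$ is a multiple of $2N_{m-1}$ for $m\ge2$.

Call $e$ \emph{$m$-sparse at $t$} if $v_e(t)\ge c_m$ and at most $m$ followers have depth $g_i(t)<c_m$. No direction is $0$-sparse, because some follower has depth zero whenever $v_e>0$. The next lemma says that, without progress, the outermost cluster must lose a member.

\begin{lem}\label{step}
Let $1\le m\le n$, let $t_0$ be a grid time, and put $t_1=t_0+N_mT$ and $t_2=t_0+2N_mT$. Suppose that $e$ is regular at $t_0$ and $m$-sparse at all grid times in $[t_0,t_2]$, and that
\[
\int_{t_0}^{t_2}q\le N_m\rho,\qquad \Delta_e(t_0,t_2)\le2N_m\rho .
\]
Then $e$ is $(m-1)$-sparse at all grid times in $[t_1,t_2]$.
\end{lem}

The proof is in Appendix A.2. The set of regular directions changes with time, so we combine the $n$ scales after integrating over $e$.

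\begin{lem}\label{avg}
Let $\mu$ be a Borel probability measure on the unit sphere. Suppose that, at each grid time, all directions outside a Borel set of measure at most $\varepsilon$ are regular. Let $N=2N_n$, let $t_0$ be a grid time, and suppose that $\int q\le\rho/2$ over each grid window in $[t_0,t_0+NT]$. Then
\[
\int\Delta_e(t_0,t_0+NT)\,d\mu(e)\ge2^{1-n}N\rho\,\big(\mu\{e:v_e(t_0)\ge2c_n\}-n\varepsilon\big).
\]
\end{lem}

\begin{proof}
Let $t$ be a grid time with $[t,t+2N_mT]\subseteq[t_0,t_0+NT]$. Let $E$ be a Borel set of directions that are $m$-sparse at all grid times of this subinterval. We show by induction on $m$ that
\begin{equation}\label{claim}
\int_E\Delta_e(t,t+2N_mT)\,d\mu\ge2^{2-m}N_m\rho\,(\mu(E)-m\varepsilon).
\end{equation}
Remove from $E$ the exceptional set at time $t$. Split what remains into $E_1$, where $\Delta_e(t,t+2N_mT)>2N_m\rho$, and the rest $E_2$. Then $\mu(E_1)+\mu(E_2)\ge\mu(E)-\varepsilon$, and $E_1$ contributes at least $2N_m\rho\,\mu(E_1)$ to the integral.

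By Lemma \ref{step}, the directions in $E_2$ are $(m-1)$-sparse at all grid times in the second half of the subinterval. If $m=1$, this forces $E_2=\emptyset$ and proves \eqref{claim}. If $m>1$, divide the second half into $N_m/(2N_{m-1})$ intervals of length $2N_{m-1}T$, and apply the induction hypothesis to $E_2$ on each. Thus $E_2$ contributes at least $2^{2-m}N_m\rho\,(\mu(E_2)-(m-1)\varepsilon)$. Adding the two contributions gives \eqref{claim}.

Now consider the directions with $v_e(t_0)\ge2c_n$. Those with $\Delta_e(t_0,t_0+NT)>c_n$ make progress at least $N\rho$, by \eqref{Nm}. The others have $v_e\ge c_n$ on all of $[t_0,t_0+NT]$, so they are $n$-sparse there. Applying \eqref{claim} to them with $m=n$ completes the proof.
\end{proof}

We shall use Lemma \ref{avg} in three cases:
\begin{itemize}
\item[(a)] only solutions of spread at most $D$ are considered;
\item[(b)] $d=1$;
\item[(c)] (C3) and (R) hold.
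\end{itemize}
Let $\mu_0$ be the uniform probability measure on the unit sphere. Put $U=V+2\int v_e\,d\mu_0(e)$ in case (a), and $U=V$ in cases (b) and (c). In each case
\begin{equation}\label{U}
V\le U\le3V,\qquad U(t)\le U(t_0)+3\int_{t_0}^tq\quad(t\ge t_0).
\end{equation}

\begin{lem}\label{diss}
Assume UJLC, (C1), and one of (a), (b), (c). For every $\lambda>0$ there are $\eta=\eta(\lambda)>0$ and an integer $N=N(\lambda)\ge1$, with $N\eta\le\lambda/4$, such that the following holds. If $t_0$ is a grid time, $V(t_0)\ge\lambda$, and $\int q\le\eta$ over each grid window in $[t_0,t_0+NT]$, then
\[
U(t_0+NT)\le U(t_0)-N\eta .
\]
If (C2) also holds, $\eta$ can be chosen so that $\eta(\lambda)\to\infty$ as $\lambda\to\infty$.
\end{lem}

\begin{proof}
Consider case (a), with all states evaluated at $t_0$. Choose a follower $i$ and a direction $e_0$ with $\min_{j\in\VL}\langle e_0,x_i-x_j\rangle=V$. Each leader $j$ satisfies $|x_i-x_j|\le V+D$. Since $\lambda/(\lambda+D)\le V/(V+D)$, it follows that
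\[
v_e\ge V-(V+D)|e-e_0|\ge\frac\lambda2\qquad\text{whenever }|e-e_0|\le\frac{\lambda}{2(\lambda+D)} .
\]
Let $\kappa>0$ be the $\mu_0$-measure of this cap, which does not depend on $e_0$. At any time, the directions violating \eqref{generic} have measure at most $(n+k)^2\mu_0\{e:|\langle e,e_0\rangle|<\delta\}$. Choose $\delta$ so that this is at most $\varepsilon=\kappa/(2n)$, and take $\omega,\psi$ from Lemma \ref{reg}(i). Then $\int_0^1dh/\omega(h)=\infty$ by (C1). Choose $\rho$, $N$ and $\eta$ with
\begin{equation}\label{choice}
4c_n(\rho)\le\lambda,\qquad N=2N_n,\qquad \eta=2^{-n-1}\kappa\rho .
\end{equation}
We have $\eta\le\rho/2$ and $N\eta\le c_n\le\lambda/4$. Lemma \ref{avg} gives $\int\Delta_e(t_0,t_0+NT)\,d\mu_0\ge2N\eta$. So $\int v_e\,d\mu_0$ falls by at least $N\eta$, while $V$ rises by at most $N\eta$. This proves the estimate.

In cases (b) and (c) every direction is regular, by Lemma \ref{reg}(i) with $\delta=1$ and by Lemma \ref{reg}(ii), respectively. Use \eqref{choice} with $\kappa=1$. If $v_e(t_0)\ge\lambda/2$, apply Lemma \ref{avg} with the point mass at $e$ and $\varepsilon=0$ to get $v_e(t_0+NT)\le v_e(t_0)-3N\eta$. Otherwise $v_e(t_0+NT)\le\lambda/2+N\eta\le\lambda-N\eta$. Taking the maximum over $e$ proves the estimate.

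Under (C2), $c_n\in\mathcal K_\infty$ in all three cases. For $\lambda\ge1$ we may keep the $\kappa$, $\omega$ and $\psi$ chosen for $\lambda=1$, and take $\rho=c_n^{-1}(\lambda/4)$. Then $\eta\to\infty$.
\end{proof}

\section{Connectivity and SISS}

\subsection{Main results}

We begin with leaders that keep a formation of bounded size.

\begin{theorem}\label{thA}
(i) If (C1) and (C2) hold and the network is UJLC, then system \eqref{sys} is SISS for bounded spread. If moreover $k=1$ or $d=1$, it is SISS.

(ii) Let $n\ge2$, and suppose that (C1) or (C2) fails. Then for every $\theta>0$ there are a UJLC switching graph, with period $3\theta$ and dwell time $\theta$, and a law $f\in\{f_*,f^*\}$ for which no SISS estimate holds, even for solutions of spread zero.
\end{theorem}

If the leaders may be arbitrarily far apart in dimension at least two, fewer sectors are allowed.

\begin{theorem}\label{thB}
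Assume (R).

(i) If (C1) and (C3) hold and the network is UJLC, then system \eqref{sys} is SISS, for all $n$, $k$ and $d$.

(ii) Let $n\ge3$, $k\ge2$ and $d\ge2$, and suppose that (C1) or (C3) fails. Then there are a periodic UJLC switching graph with a dwell time and a law $f\in\{f_*,f^*\}$ for which system \eqref{sys} is not SISS.
\end{theorem}

In part (i) of both theorems, $\beta$ and $\gamma$ depend only on $n,k,d,T,\tau,M,f_*,f^*$ and, where it applies, $D$. Part (ii) concerns the sector as a whole: a particular network may be SISS although the conditions fail.

Connectivity remains necessary, by the escaping-leader argument of \cite{shj}.

\begin{theorem}\label{thN}
Suppose that the network is a switching graph with a dwell time, or that $a_{ij}|x_j-x_i|\le\hat f(|x_j-x_i|)$ for some $\hat f\in\mathcal K$ and all $i\in\VF$, $j\in\VL$. If system \eqref{sys} is SISS for bounded spread, then the network is UJLC. For such systems, under the sector conditions of Theorem \ref{thA}(i) or \ref{thB}(i), the stability property stated there is therefore equivalent to UJLC.
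\end{theorem}

We next describe the gain. Let $f\in\mathcal K_\infty$ be such that $\int dr/f(r)$ diverges at zero and at infinity, and let $\varphi_t$ be the flow of $\dot r=f(r)$ on $[0,\infty)$. For $C>0$ define
\begin{equation}\label{Gamma}
\Gamma_C(s)=f^{-1}\big(Cs+Cf(\varphi_C(Cs))\big).
\end{equation}
This function is of class $\mathcal K_\infty$ in $s$ and increases with $C$.

\begin{theorem}\label{thG}
Let $k=1$ or $d=1$. Let $f$ be as above, with $f(2r)\le C_ff(r)$ for some constant $C_f$ and all $r$. Let $f_*=a_*f$ and $f^*=a^*f$, where $0<a_*\le a^*$.

(i) If the network is UJLC, then system \eqref{sys} is SISS with gain $\Gamma_C$, where $C$ depends only on $n,k,d,T,\tau,M,a_*,a^*,C_f$.

(ii) Let $n\ge2$ and $\theta>0$. For the law $f_*$ and a UJLC switching graph of period $3\theta$, there is $c>0$ such that every SISS gain satisfies $\gamma(s)\ge\Gamma_c(s)$ for all $s>0$.
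\end{theorem}

\begin{remark}
Some examples with $f_*=f^*=f$ illustrate the results.
\begin{itemize}
\item The weights $(1+r^2)^{-p}$ of \cite{cs}, with $0<p<1/2$, give SISS for bounded spread on every UJLC network. The range of $p$ does not shrink with $n$, and the guarantee fails at $p=1/2$. For $k=1$ or $d=1$ the worst-case gain has order $s+s^{1/(1-2p)}$. For unrestricted leaders in the plane, the guarantee fails for each such $p$.
\item Among the powers $f(r)=r^p$, only $p=1$ satisfies both (C1) and (C2).
\item The law $r\log(2+r)$ satisfies (C1) and (C2), whereas $r\log^2(2+r)$ violates (C2).
\item The law $r\log(2+1/r)$ has unbounded weights and is not Lipschitz at zero. It satisfies (C1), (C3) and (R), so UJLC gives SISS for arbitrary leaders.
\end{itemize}
\end{remark}

\subsection{Proofs}

\begin{proof}[Proof of Theorems \ref{thA}(i) and \ref{thB}(i)]
In each case Lemma \ref{diss} applies and (C2) holds. Put $s=\sqrt2\,\|z\|_\infty$ and $\nu_0(\lambda)=\eta(\lambda)/T$. Suppose that $s\le\nu_0(\lambda)$, and consider the blocks $[jNT,(j+1)NT]$, $j\ge0$.

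If $V\ge\lambda$ at the start of a block, then $U$ falls by at least $N\eta$ over it. Otherwise $U\le3(\lambda+N\eta)\le4\lambda$ at its end. By induction,
\[
U(jNT)\le\max\{3V(0)-jN\eta,\ 4\lambda\}.
\]
For $t$ in the $j$th block we have $V(t)\le U(jNT)+N\eta$ and $jN\eta\ge\nu_0(\lambda)t-N\eta$. Therefore
\begin{equation}\label{est}
V(t)\le\big(3V(0)-\nu_0(\lambda)t\big)^++5\lambda\qquad\text{whenever }s\le\nu_0(\lambda).
\end{equation}

The function $\bar\nu(\lambda)=\sup_{0<\lambda'\le\lambda}\nu_0(\lambda')$ is finite, positive, nondecreasing and unbounded. So $\nu(\lambda)=(1+\lambda)^{-1}\int_0^\lambda\bar\nu$ is of class $\mathcal K_\infty$, and $\nu(\lambda)<\bar\nu(\lambda)$ for $\lambda>0$. Applying \eqref{est} at some $\lambda'\le\lambda$ with $\nu_0(\lambda')\ge\nu(\lambda)$ shows that \eqref{est} also holds with $\nu$ in place of $\nu_0$.

Let $b(R,t)$ be the unique root $b\ge0$ of $b+t\nu(b)=3R$. This function is of class $\mathcal{KL}$. Given $t$, take $\lambda=\max\{b(V(0),t),\nu^{-1}(s)\}$ to obtain
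\begin{equation}\label{final}
V(t)\le6\,b(V(0),t)+5\,\nu^{-1}(\sqrt2\,\|z\|_\infty).
\end{equation}
If this $\lambda$ is zero, \eqref{final} follows directly from Lemma \ref{basic}.
\end{proof}

The lower bounds use the following \emph{relay graph}, for $n\ge2$. Its period consists of three phases of length $\theta$. In the first, follower $1$ hears leader $n+1$. In the second, follower $1$ hears follower $2$. In the third, followers $2,\dots,n$ hear follower $1$. There are no other arcs. This graph is UJLC with $T=3\theta$ and $\tau=\theta$.

\begin{lem}\label{relay}
Take the relay graph, any law $f\in\mathcal K$, and $w=0$. Let all followers start at the origin, and let all leaders be at $(y_0+st)e$, where $e$ is a direction and $y_0,s\ge0$. There is a solution with the following properties.

(i) If $s=0$ and $\int_0^{y_0}dr/f(r)\le\theta$, then $V\equiv y_0$.

(ii) If $y_0=0$, $s>0$ and $R=\sup_tV(t)<\infty$, then $f(R)\ge s$ and $\int_{3\theta s}^Rdr/f(r)\ge\theta$.
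\end{lem}

\begin{proof}
Identify the line $\mathbb Re$ with $\mathbb R$. A moving follower never passes the agent it hears, so there is a solution with $x_2=\dots=x_n\le x_1\le y_0+st$. Then $V=y_0+st-x_2$. The gap $\xi=x_1-x_2$ lies in $[0,V]$ and satisfies $\dot\xi=-f(\xi)$ in the second and third phases. Follower $2$ moves only in the third phase, with speed $f(\xi)$. Its advance in one period is at most the value of $\xi$ at the end of the second phase.

In case (i) this value is always zero, so follower $2$ never moves.

In case (ii) we have $x_2(t)\ge st-R$ and $\dot x_2\le f(R)$, so $f(R)\ge s$. For each $s'\in(0,s)$, follower $2$ advances by more than $3\theta s'$ in some period. Throughout the second phase of that period, $3\theta s'<\xi\le R$. Hence $\int_{3\theta s'}^Rdr/f(r)\ge\theta$, and we let $s'\to s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}(ii)]
If (C1) fails, apply Lemma \ref{relay}(i) with $f=f^*$ and a small $y_0>0$. The input is zero and $V$ does not decay. If $f_*$ is bounded, take $f=f_*$ and $s>\sup f_*$. If $\int_1^\infty dr/f^*(r)<\infty$, take $f=f^*$ and $s$ so large that $\int_{3\theta s}^\infty dr/f^*(r)<\theta$. In these last two cases the input is bounded, and Lemma \ref{relay}(ii) shows that $V$ is unbounded.
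\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}(ii)]
By Theorem \ref{thA}(ii), we may assume that (C1) and (C2) hold and (C3) fails. We work in a coordinate plane with $z=0$. Place leader $n+1$ at $(-R,0)$ and all other leaders at $(R,0)$, where $R\ge1$. For one fixed graph and law, we find solutions with $V(0)=1$ such that $V(t)\to1$ for each fixed $t$ along a sequence $R\to\infty$. This rules out every bound $\beta(1,t)$ with $\beta\in\mathcal{KL}$.

Suppose first that $\inf_{r\ge1}f_*(r)/r=0$. Then $f_*(2R)/R\to0$ along a sequence $R\to\infty$. Use the law $f_*$. Let every follower start at $(0,1)$ and permanently hear just the leaders $n+1$ and $n+2$. The followers stay at $(0,h)$ with $0\le h\le1$, at a distance in $[R,2R]$ from both leaders. Hence $V(t)=h(t)\ge\exp(-2tf_*(2R)/R)\to1$.

Otherwise $f^*(r)/r$ is unbounded on $[1,\infty)$, so by (R) it tends to infinity. Use the law $f^*$ and three periodically repeated phases of length one. First follower $1$ hears leaders $n+1$ and $n+2$. Then it hears followers $2$ and $3$. Finally followers $2,\dots,n$ hear follower $1$. This graph is UJLC.

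Start follower $1$ at $(0,1)$, follower $2$ at $(-R,1)$, and the others at $(R,1)$. By symmetry there is a solution with
\[
x_1=(0,h),\qquad x_2=(-\xi,H),\qquad x_3=\dots=x_n=(\xi,H),
\]
where $0\le h\le H\le1$ and $0\le\xi\le R$. Thus $V=H$. Since $\dot\xi\ge-f^*(\xi+1)$, we have $\int_{\xi(t)+1}^{R+1}dr/f^*(r)\le t$.

Fix an integer $J\ge1$. By (C2), $\min_{[0,3J]}\xi\to\infty$ as $R\to\infty$. So on $[0,3J]$ the weights $a_{12}=a_{13}$ are bounded below by a number $A_R$ with $A_R\to\infty$. Each second phase in this interval therefore ends with $H-h\le\exp(-2A_R)$. The height $H$ changes only in the third phase, and falls there by at most this amount. Hence $V\ge1-J\exp(-2A_R)$ on $[0,3J]$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thN}]
Let all agents start at the origin, let all leaders move with the same unit velocity $e$, and put $w=0$. The spread is zero, so $V\le R$ for some constant $R>0$. For nonempty $S\subseteq\VF$, the function $m_S=\max_{i\in S}\langle e,x_i\rangle$ satisfies $|m_S(t)-t|\le R$ and
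\[
\dot m_S\le\sum_{i\in S}\sum_{j\in\mathcal V\setminus S}\chi_{ij}a_{ij}|x_j-x_i|\quad\text{a.e.}
\]
So the right side has integral at least one over every window of length $2R+1$. For a switching graph with a dwell time, an arc enters $S$ in each such window, and Remark \ref{dwell} applies. Under the other hypothesis the right side is at most $F\chi_S$, where $F=\max\{f^*(2R),\hat f(R)\}$. Then Definition \ref{ujlc} holds with $T=2R+1$ and $\tau=1/F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thG}]
(i) We are in case (a) with $D=0$ or in case (b). Thus $\kappa$ and $\delta$ in the proof of Lemma \ref{diss} do not depend on $\lambda$. By the doubling property, there is $C_1$ such that $f^*(2h/\delta)\le C_1f(h)$ and $\frac\delta3f_*(h/2)\ge f(h)/C_1$. We may therefore run that proof with $\omega=C_1f$ and $\psi=f/C_1$, for which $\Lambda=\varphi_{C_1M}$.

Take $\rho=c_n^{-1}(\lambda/4)$ for every $\lambda$. Then $\nu_0\in\mathcal K_\infty$, so \eqref{final} holds with $\nu=\nu_0$. The resulting gain is $20\,c_n(C_2s)$, where $C_2=2^{n+1}\sqrt2\,T/\kappa$.

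Call a positive function $r(\rho)$ \emph{tame} if, for some $C$, $r(\rho)\le\Gamma_C(\rho)$ for all $\rho>0$. It suffices to show that $20c_n$ is tame. The function $c_0=4\rho$ is tame. By doubling, sums and constant multiples of tame functions are tame. By \eqref{Gamma}, if $r$ is tame then so is $f^{-1}(Kf(r)+K\rho)$ for any constant $K>0$. In view of \eqref{rec}, it remains to show that $\varphi_t(r)$ is tame for fixed $t>0$ and tame $r$.

Let $f(r)\le C\rho+Cf(\varphi_C(C\rho))$, and consider any one value of $\rho$. If $tC_ff(r)\le r$, then $\varphi_t(r)\le2r$, since the flow has speed at most $C_ff(r)$ on $[r,2r]$. Otherwise put $K=tC_fC$ and $\zeta=\varphi_C((C+K)\rho)$. Then
\[
r<tC_ff(r)\le K\rho+Kf(\varphi_C(C\rho))\le\zeta+Kf(\zeta)\le\varphi_K(\zeta).
\]
In both cases $\varphi_t(r)\le2r+\varphi_{t+K+C}((C+K)\rho)$, which is a sum of tame functions. All constants involved depend only on the listed parameters.

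(ii) Use Lemma \ref{relay}(ii) with the law $a_*f$ and leader speed $s_0=s/\sqrt k$, so that $\|z\|_\infty=s$. Since $V(0)=0$, we have $R\le\gamma(s)$. The lemma gives $a_*f(R)\ge s_0$ and $R\ge\varphi_{a_*\theta}(3\theta s_0)$. Hence
\[
f(\gamma(s))\ge\frac{s_0}{2a_*}+\frac12f\big(\varphi_{a_*\theta}(3\theta s_0)\big)\ge f(\Gamma_c(s))
\]
for a small $c>0$ depending only on $a_*$, $\theta$ and $k$.
\end{proof}

\section{Connectivity and SiISS}

\subsection{Main results}

For the integral property with bounded spread, the behavior of the sector at infinity plays no role.

\begin{theorem}\label{thI}
(i) If (C1) holds and the network is UJLC, then system \eqref{sys} is SiISS for bounded spread, with $\gamma(s)=2\sqrt2\,s$. It is SiISS with the same $\gamma$ if moreover $k=1$, or $d=1$, or (C3) and (R) hold.

(ii) If $n\ge2$ and (C1) fails, then the relay graph with the law $f^*$ admits no SiISS estimate, even for solutions of spread zero.
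\end{theorem}

\begin{coro}\label{track}
Assume (C1) and UJLC. For all $n$, $k$ and $d$, every solution with $\int_0^\infty|z|<\infty$ satisfies $V(t)\to0$.
\end{coro}

\begin{remark}
Under the weight bounds of \cite{shj}, UJLC gives SISS and SiISS together. For nonlinear couplings the two properties separate. With one leader on the relay graph, the laws $\tanh r$ and $r+r^2$ each give a system that is SiISS but not SISS.
\end{remark}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thI}]
Part (ii) follows from Lemma \ref{relay}(i), in which the input is zero.

For (i), Lemma \ref{diss} applies. Put $I(t)=\int_0^tq$. Fix $R,\lambda>0$, and take $\eta$ and $N$ from that lemma. We claim that
\begin{equation}\label{iclaim}
V(t)\le\lambda+2I(t)\qquad\text{if }V(0)\le R\text{ and }t\ge NT(7R/\eta+1).
\end{equation}
This follows from Lemma \ref{basic} if $I(t)\ge R$, or if $V<\lambda$ somewhere on $[0,t]$. Suppose that neither is the case. The interval $[0,t]$ contains more than $7R/\eta$ complete blocks $[jNT,(j+1)NT]$. Fewer than $R/\eta$ of them have $\int q>\eta$, and by \eqref{U} these raise $U$ by at most $3R$ in total. Each of the other blocks lowers $U$ by at least $\eta$, and there are more than $6R/\eta$ of them. Since $U(0)\le3R$, this makes $U$ negative, which is impossible. So \eqref{iclaim} holds.

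Let $\beta_0(R,t)$ be the supremum of $(V(t')-2I(t'))^+$ over all $t'\ge t$ and all solutions under consideration with $V(0)\le R$. It is nondecreasing in $R$, nonincreasing in $t$, and at most $R$. By \eqref{iclaim} it tends to zero as $t\to\infty$. Hence
\[
\beta(R,t)=R\exp(-t)+\int_1^2\!\int_{t-1}^t\beta_0(\sigma R,s^+)\,ds\,d\sigma
\]
is of class $\mathcal{KL}$ and dominates $\beta_0$. Since $q\le\sqrt2\,|z|$, we obtain $V(t)\le\beta(V(0),t)+2\sqrt2\int_0^t|z|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{track}]
The leader velocities are integrable, so the solution has finite spread. The hypotheses are preserved by a forward shift of time. Applying Theorem \ref{thI}(i) from any time $t_0$ gives $\limsup_{t\to\infty}V(t)\le2\sqrt2\int_{t_0}^\infty|z|$. Now let $t_0\to\infty$.
\end{proof}

\section{Conclusions}

We determined the sectors of class $\mathcal K$ on which uniform joint L-connectivity guarantees robust set tracking. For one leader, scalar states, or bounded spread, the exact condition is (C1) for SiISS, and (C1) with (C2) for SISS. For several unrestricted leaders in higher dimension, and under (R), the exact condition for SISS is (C1) with (C3). The counterexamples need only two followers in the first setting and three in the second. For one leader or scalar states and a doubling law, the worst-case gain has the form \eqref{Gamma}.

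Two questions about unrestricted leaders remain open here: the exact condition for SISS without (R), and the exact condition for SiISS.

\section*{Appendix}

\subsection*{A.1\quad Proof of Lemma \ref{reg}}

Write $r=|x_j(t)-x_i(t)|$. By \eqref{h}, $|h_i-h_j|\le r$. Inequality \eqref{up} is trivial unless $h_j<h_i$, and \eqref{low} is trivial if $h_j=0$. We exclude these trivial cases.

(i) Let $o$ be the position at time $t_0$ of an agent attaining $p_e(t_0)$. By \eqref{generic}, the convex cone
\[
\{\xi:\ \delta|\xi-o|\le\langle e,o-\xi\rangle\}
\]
contains all agents at time $t_0$. By Lemma \ref{basic}, each $x_j(t)$ is within distance $Q(t)$ of this cone. Also $\langle e,o\rangle=v_e(t_0)+\ell_e(t_0)\le v_e(t_0)+\ell_e(t)+Q(t)$. Hence
\[
\delta|x_j(t)-o|\le\langle e,o-x_j(t)\rangle+2Q(t)\le h_j(t)\qquad(j\in\mathcal V),
\]
and so $\delta r\le h_i+h_j$.

If $j\in\VF$ and $h_j<h_i$, then $a_{ij}(h_i-h_j)\le a_{ij}r\le f^*(2h_i/\delta)$. If $h_j\ge2h_i$, then $\delta r\le3(h_j-h_i)$ and $r\ge h_j/2$. Therefore $a_{ij}(h_j-h_i)\ge\frac\delta3a_{ij}r\ge\frac\delta3f_*(h_j/2)$.

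(ii) By (C3) and continuity, $C=\sup_{r\ge r_0}f^*(r)/r$ is finite. Whichever way $f^*(r)/r$ is monotone on $(0,r_0]$, we have
\[
f^*(r)/r\le f^*(h)/h+C\qquad(r\ge h>0).
\]
Put $\omega(h)=f^*(h)+Ch$, and let $j\in\VF$ with $h_j<h_i$. If $r\le h_i$, then $a_{ij}(h_i-h_j)\le f^*(r)\le\omega(h_i)$. If $r>h_i$, then $a_{ij}(h_i-h_j)\le h_if^*(r)/r\le\omega(h_i)$. This proves \eqref{up}.

Near zero, (R) gives $\omega(h)=O(f^*(h))$ or $\omega(h)=O(h)$. Near infinity, $\omega(h)=O(h)$. With (C1), this shows that $\int dh/\omega(h)$ diverges at both ends.

Finally put $a_0=\inf_{r\ge1}f_*(r)/r>0$ and $\psi(h)=\frac h2\min\{a_0,f_*(h/2)\}$, which is of class $\mathcal K_\infty$. If $h_j\ge2h_i$, then $r\ge h_j-h_i\ge h_j/2$. We have $a_{ij}\ge a_0$ when $r\ge1$, and $a_{ij}\ge f_*(r)\ge f_*(h_j/2)$ when $r<1$. This proves \eqref{low}. \hfill$\square$

\subsection*{A.2\quad Proof of Lemma \ref{step}}

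For nonempty $S\subseteq\VF$ put $H_S=\sum_{i\in S}h_i$, and let $\bar\chi=\sum_{i,j\in\VF}\chi_{ij}$. By \eqref{hdot} and sparsity at $t_0$, every leader has $h_j\ge c_m$ at all times after $t_0$.

\emph{Step 1: $H_S$ cannot decrease too fast.} When $H_S<c_m$, the leader terms in \eqref{hdot} are nonnegative for all $i\in S$. By \eqref{up}, the function $H=\min\{H_S,c_m\}$ therefore satisfies $\dot H\ge-\bar\chi\,\omega(H)$ almost everywhere. Divide by $\omega(H+\epsilon)$, where $\epsilon>0$, and integrate. For $t_0\le t\le t'\le t+T$ this gives
\[
\int_{H(t')+\epsilon}^{H(t)+\epsilon}\frac{dh}{\omega(h)}\le M .
\]
Let $r>0$ satisfy $\Lambda(r)\le c_m$. If $H_S(t')<r$, the choice $\epsilon=r-H(t')$ yields $H(t)+\epsilon\le\Lambda(r)$. Thus
\begin{equation}\label{back}
H_S(t')<r\quad\Longrightarrow\quad H_S(t)<\Lambda(r).
\end{equation}

\emph{Step 2: a set of $m$ shallow followers is pulled inward.} Let $|S|=m$ and $A=2nc_{m-1}$. Let $[t,t+T]\subseteq[t_0,t_2]$ be a grid window, and suppose that $H_S(t+T)<A$. By \eqref{back}, $H_S<B_m$ on the whole window.

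In particular, the $m$ members of $S$ have $g_i(t)\le h_i(t)<c_m$. Since $e$ is $m$-sparse at $t$, every other follower has $h_j(t)\ge g_j(t)\ge c_m=\Lambda(G_m)$. By \eqref{back} applied to $\{j\}$, such a follower has $h_j\ge G_m$ on the whole window. The leaders satisfy the same bound.

As $G_m\ge2B_m$, inequality \eqref{low} applies to every arc entering $S$ from outside. Inequality \eqref{up} applies to the arcs within $S$. Thus $\dot H_S\ge\chi_S\psi(G_m)-\bar\chi\,\omega(B_m)$ almost everywhere on the window. By UJLC, \eqref{rec} and \eqref{Nm},
\[
H_S(t+T)-H_S(t)\ge\tau\psi(G_m)-M\omega(B_m)\ge16n\rho\ge A/N_m .
\]
We have shown that $H_S(t+T)\ge\min\{A,\ H_S(t)+A/N_m\}$ for every grid window in $[t_0,t_2]$. Since $H_S(t_0)\ge0$, it follows that $H_S\ge A$ at all grid times in $[t_1,t_2]$.

\emph{Step 3: return to the true depths.} On $[t_0,t_2]$, the hypotheses together with \eqref{h} and \eqref{Nm} give $h_i-g_i\le4N_m\rho\le c_{m-1}$. Suppose that $m$ followers had $g_i<c_{m-1}$ at a grid time in $[t_1,t_2]$. They would form a set $S$ with $H_S<2mc_{m-1}\le A$, contrary to Step 2. Also $v_e\ge c_m\ge c_{m-1}$ at these times. Hence $e$ is $(m-1)$-sparse at each of them. \hfill$\square$

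\begin{thebibliography}{99}

\bibitem{shj} G. Shi, Y. Hong and K. H. Johansson, Connectivity and set tracking of multi-agent systems guided by multiple moving leaders, \emph{IEEE Trans. Automat. Control} 57 (2012); arXiv:1112.1335.

\bibitem{sj} G. Shi and K. H. Johansson, Multi-agent robust consensus: convergence analysis and application, arXiv:1108.3226.

\bibitem{jlm} A. Jadbabaie, J. Lin and A. S. Morse, Coordination of groups of mobile autonomous agents using nearest neighbor rules, \emph{IEEE Trans. Automat. Control} 48 (2003).

\bibitem{moreau} L. Moreau, Stability of continuous-time distributed consensus algorithms, \emph{Proc. 43rd IEEE Conf. Decision and Control}, 2004.

\bibitem{ji} M. Ji, G. Ferrari-Trecate, M. Egerstedt and A. Buffa, Containment control in mobile networks, \emph{IEEE Trans. Automat. Control} 53 (2008).

\bibitem{cre} Y. Cao, W. Ren and M. Egerstedt, Distributed containment control with multiple stationary or dynamic leaders in fixed and switching directed networks, \emph{Automatica} 48 (2012).

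\bibitem{cs} F. Cucker and S. Smale, Emergent behavior in flocks, \emph{IEEE Trans. Automat. Control} 52 (2007).

\bibitem{caoren} Y. Cao and W. Ren, Finite-time consensus for multi-agent networks with unknown inherent nonlinear dynamics, arXiv:1302.4761.

\bibitem{pc} A. V. Proskurnikov and G. C. Calafiore, Delay robustness of consensus algorithms: continuous-time theory, \emph{IEEE Trans. Automat. Control} 68 (2023), 5301--5316.

\bibitem{abr} F. Ancona, M. Bentaibi and F. Rossi, Exponential convergence of multiagent systems with lack of connection, arXiv:2510.11334.

\bibitem{lfm} Z. Lin, B. Francis and M. Maggiore, State agreement for continuous-time coupled nonlinear systems, \emph{SIAM J. Control Optim.} 46 (2007), 288--307.

\bibitem{ma} S. Manfredi and D. Angeli, A criterion for exponential consensus of time-varying non-monotone nonlinear networks, \emph{IEEE Trans. Automat. Control} 62 (2017).

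\bibitem{ccp} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.

\bibitem{sw} E. D. Sontag and Y. Wang, On characterizations of the input-to-state stability property, \emph{Systems Control Lett.} 24 (1995).

\bibitem{sontag} E. D. Sontag, Comments on integral variants of ISS, \emph{Systems Control Lett.} 34 (1998).

\bibitem{mp} P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, \emph{Geom. Dedicata} 38 (1991).

\bibitem{bmb} A. Barel, R. Manor and A. M. Bruckstein, COME TOGETHER: multi-agent geometric consensus (gathering, rendezvous, clustering, aggregation), arXiv:1902.01455.

\bibitem{ht} J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, \emph{IEEE Trans. Automat. Control} 58 (2013).

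\end{thebibliography}

\end{document}
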